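\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}{\par\noindent Proof.\quad}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LQ}{\mathcal{L}_{\mathbb{Q}}}
\newcommand{\QR}{\mathcal{Q}_{\Phi}(R)}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\um}{\underline{m}}

\begin{document}

\title{Sharp Integrability Thresholds for Mean-Field SDEs\\ under Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Agram and {\O}ksendal proposed to model uncertainty in a mean-field
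stochastic differential equation (SDE) by feeding into the coefficients the law
of the state under a measure $\Q$ other than the measure $\PP$ that governs the
noise. We ask for which $\Q\ll\PP$ this determines the state. The coefficients
are Lipschitz in the state and, for the bounded Lipschitz distance, in the law.
A solution always exists, but uniqueness depends on the integrability of
$Z=d\Q/d\PP$.\medskip

\noindent Let $\psi\geq0$ be concave and unbounded. Without jumps, the condition
$\E_{\Q}[\exp\psi(\log^{+}Z)]<\infty$ guarantees uniqueness for all such
coefficients if and only if $\int^{\infty}\psi(r)^{2}r^{-2}dr=\infty$. With a
L\'evy measure $\nu\neq0$ and jump coefficients that are Lipschitz uniformly in
the mark, the test becomes $\limsup_{r\to\infty}\psi(r)r^{-1}\log r=\infty$. If
the jump coefficients are only Lipschitz in $L^{2}(\nu)$, with $\nu\neq0$
atomless, then $Z/w(\log^{+}Z)\in L^{2}(\PP)$ guarantees uniqueness if and only
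if $\int^{\infty}dr/w(r)=\infty$. Here $w$ has polynomial growth and $w(r)/r$ is
nondecreasing for $r\geq1$.\medskip

\noindent The same tests decide whether the worst-case value is continuous in
the initial state for all control problems with bounded Lipschitz rewards. A
bound on the relative entropy, however small, is not enough, even without jumps.
\end{abstract}

\paragraph{MSC(2020):} 60H10, 60H20, 60J76, 93E20, 46E30.

\paragraph{Keywords:} Mean-field stochastic differential equation; model
uncertainty; change of measure; uniqueness class; Orlicz condition; jump
diffusion; robust control.

\section{Introduction}

\noindent A decision maker who distrusts a reference probability $\PP$ usually
replaces it by a family of measures $\Q$ whose densities obey an integrability
bound, most often a bound on the relative entropy; see Hansen and Sargent
\cite{HS}. For mean-field systems, Agram and {\O}ksendal \cite{AO} place the
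uncertainty in the law that enters the coefficients. Their state equation is a
jump diffusion depending on a measure-valued control $\mu(t)$, and their leading
example is $\mu(t)=\LQ(X(t))$, the law of the state under $\Q$. They solve the
state equation for a given process $\mu$. In the example, however, $\mu$ depends
on $X$. This is a fixed point problem in which the noise is a martingale under
one measure and the law is computed under another.\medskip

\noindent We ask whether the choice of $\Q$ determines the state. The
coefficients are assumed Lipschitz in the state and, for the bounded Lipschitz
distance, in the law. This covers coefficients that are Lipschitz for the
Hilbert norm of \cite{AO}, but not unbounded interactions such as
$\E_{\Q}[X(t)]$. A solution then exists for every $\Q\ll\PP$ (Theorem
\ref{exist}). Say that a condition on $Z=d\Q/d\PP$ \emph{guarantees uniqueness}
for a class of equations if each equation of the class has only one solution for
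each $\Q$ that satisfies the condition. For concave functions $\psi$ and weights
$w$ as in Definition \ref{gauge}, we prove the following.

\begin{enumerate}
\item Without jumps, $\E_{\Q}[\exp\psi(\log^{+}Z)]<\infty$ guarantees uniqueness
if and only if
\begin{equation}
\int_{1}^{\infty}\Big(\frac{\psi(r)}{r}\Big)^{2}dr=\infty. \tag{T1}
\end{equation}

\item If the L\'evy measure $\nu$ is nonzero and the jump coefficient is
Lipschitz uniformly in the mark, the same condition guarantees uniqueness if and
only if
\begin{equation}
\limsup_{r\to\infty}\frac{\psi(r)\log r}{r}=\infty. \tag{T2}
\end{equation}

\item If $\nu$ is nonzero and atomless and the jump coefficient is Lipschitz in
$L^{2}(\nu)$, then $Z/w(\log^{+}Z)\in L^{2}(\PP)$ guarantees uniqueness if and
only if
\begin{equation}
\int_{1}^{\infty}\frac{dr}{w(r)}=\infty. \tag{T3}
\end{equation}
\end{enumerate}

\noindent When a test holds we obtain stability, uniformly over the ambiguity
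set. When it fails, uniqueness breaks down for a scalar equation that is affine
in the state and the law, and for a measure $\Q$ equivalent and arbitrarily
close to $\PP$. With two Brownian motions, (T1) remains necessary for uniformly
elliptic equations. In Section 5 we show that the same tests govern the
continuity of worst-case values.\medskip

\noindent The closest earlier work concerns Brownian noise. By Girsanov's
theorem our equation is then, under $\Q$, a McKean--Vlasov equation with an
open-loop control that multiplies the volatility. Uniqueness for such equations
is a hypothesis in Budhiraja, Dupuis and Fischer \cite{BDF}. Budhiraja and
Conroy \cite{BC} prove it for square integrable controls when the volatility
does not depend on the state, and Bonesini \cite{Bo} treats controls with
exponential moments and delayed volatilities. These are sufficient conditions.
We know of no earlier necessary and sufficient condition on the density, with or
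without jumps. In the robust mean-field control problem of Delarue and Lavigne
\cite{DL}, the law under $\Q$ enters the cost but not the state equation. The
space $L\exp(c\sqrt{\log L})$, which lies just on the good side of (T1), is known
from the work of Hu and Tang \cite{HT} on backward SDEs.\medskip

\noindent Our uniqueness proofs adapt two classical ideas: Yudovich's use of
$L^{p}$ estimates with $p\to\infty$ \cite{Y}, and the iteration over short time
steps behind T\"acklind's uniqueness classes for the heat equation \cite{T},
\cite{G}. For $\Q=\PP$, non-uniqueness requires weaker assumptions than ours;
see Scheutzow \cite{S}, Bergerhausen, Nikolaev and Pr\"omel \cite{BNP} and El
Jeddaoui \cite{EJ}. From examples of that kind we take the idea of looking for a
positive solution of a scalar fixed point equation that is also solved by zero.

\section{Ambiguity sets of measures}

\noindent Fix $T>0$. The space $(\Omega,\mathcal{F},\PP)$ carries a Brownian
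motion $B=(B_{1},\dots,B_{d'})$, $d'\geq1$, and an independent Poisson random
measure $N$ on $[0,T]\times\R_{0}$, where $\R_{0}=\R\setminus\{0\}$. Its L\'evy
measure $\nu$ may be zero, and $\tilde{N}$ is the compensated measure. We use
the augmented filtration $(\mathcal{F}_{t})$ generated by $B$ and $N$, with
$\mathcal{F}=\mathcal{F}_{T}$. The symbols $\E$ and $\|\cdot\|_{p}$ refer to
$\PP$. The densities of $\Q,\Q'\ll\PP$ are denoted by $Z,Z'$.

For probability measures on $\R^{d}$ put
\[
\dd(\mu,\mu')=\inf\{\E[|\xi-\xi'|\wedge1]:\ \xi\sim\mu,\ \xi'\sim\mu'\}.
\]
This distance is equivalent to the bounded Lipschitz distance. For $d=1$, the
space $\mathcal{M}_{0}$ of \cite{AO} has the norm
$\|\mu\|_{\mathcal{M}_{0}}^{2}=\int_{\R}|\hat{\mu}(y)|^{2}e^{-y^{2}}dy$. Since
$|e^{iy\xi}-e^{iy\xi'}|\leq(2\vee|y|)(|\xi-\xi'|\wedge1)$, we have
$\|\mu-\mu'\|_{\mathcal{M}_{0}}\leq C\,\dd(\mu,\mu')$. Hence a function that is
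Lipschitz on $\mathcal{M}_{0}$ is Lipschitz for $\dd$.

\begin{definition}[Ambiguity sets]\label{gauge}
We consider two kinds of functions $\Phi$ on $(1,\infty)$.
\begin{itemize}
\item $\Phi_{\psi}(z)=z\exp\psi(\log z)$, where $\psi:[0,\infty)\to[0,\infty)$
is continuous, concave and unbounded, and $\psi(0)=0$. Such a $\psi$ is strictly
increasing.

\item $\Phi^{w}(z)=z^{2}/w(\log z)^{2}$, where $w:[0,\infty)\to[1,\infty)$ is
nondecreasing, grows at most polynomially, and $w(r)/r$ is nondecreasing on
$[1,\infty)$.
\end{itemize}
For $\Phi$ of either kind and $R>0$ we put
\[
\QR=\{\Q\ll\PP:\ \E[\Phi(Z);Z>1]\leq R\}.
\]
\end{definition}

\noindent In both cases $\Phi(z)/z\to\infty$, so the densities in $\QR$ are
uniformly integrable.

\begin{example}[Familiar conditions]\label{ex}\rm\
\begin{enumerate}
\item For $\psi(r)=\log(1+r)$, the union of the sets $\QR$ over $R$ consists of
the measures with finite relative entropy $\E[Z\log Z]$. Every $\Q\in\QR$ has
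relative entropy at most $R$.

\item For $\psi(r)=(q-1)r$ with $q>1$, we get the condition $Z\in L^{q}(\PP)$.

\item Let $\nu=0$ and $\Q\sim\PP$, with Girsanov drift $\theta$ and energy
$S=\int_{0}^{T}|\theta|^{2}dt$. Then $\log Z=M+S/2$, where
$\E_{\Q}[\exp(\lambda M-\lambda^{2}S/2)]\leq1$ for all $\lambda$. The choices
$\lambda=1/2$ and $\lambda=-1/4$ give
\[
\Q(\log Z>r)\leq\Q(S>r)+e^{-r/8},\qquad \Q(S>r)\leq\Q(\log Z>r/4)+e^{-r/32}.
\]
So for $0<a\leq1$, the functions $\psi(r)=cr^{a}$, $c>0$, describe the measures
under which $S^{a}$ has some exponential moment. They pass (T1) exactly when
$a\geq1/2$.
\end{enumerate}
\end{example}

\subsection{Two lemmas on densities}

\noindent For $k=0,1,2,\dots$ define
\[
\eps_{k}=\exp(-2^{k}),\qquad r_{k}=\psi^{-1}(2^{k}),\qquad p_{k}=2+2^{-k}r_{k}.
\]
Note that $\eps_{k+1}=\eps_{k}^{2}$. By concavity $r/\psi(r)$ is nondecreasing,
and hence so is $p_{k}$.

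\begin{lemma}\label{transfer}
Let $\Phi=\Phi_{\psi}$.

(i) For $\Q\in\QR$, every random vector $\xi$ and every $k$,
\[
\E_{\Q}[|\xi|\wedge1]\leq(1+R)\|\xi\|_{p_{k}}+R\eps_{k}.
\]

(ii) Condition (T1) holds if and only if $\sum_{k}4^{k}/r_{k}=\infty$.

(iii) If (T2) holds, then $\liminf_{k}p_{k}/k=0$. If it fails, there is $a>0$
such that $r_{k}\geq ak2^{k}$ for all large $k$.
\end{lemma}

\begin{proof}
(i) Markov's inequality gives $\Q(Z>e^{r_{k}})\leq R\eps_{k}$. The exponent $q$
conjugate to $p_{k}$ satisfies $q-1\leq\psi(r_{k})/r_{k}$. By concavity,
$(q-1)r\leq\psi(r)$ for $r\leq r_{k}$. Thus $Z^{q}\leq\Phi(Z)$ on
$\{1<Z\leq e^{r_{k}}\}$, and $\|Z\one_{\{Z\leq e^{r_{k}}\}}\|_{q}\leq1+R$. Now
apply H\"older's inequality.

(ii) We have $\sum_{k}4^{k}/r_{k}=\int_{r_{0}}^{\infty}r^{-2}
\sum_{k:\,2^{k}\leq\psi(r)}4^{k}\,dr$, and the inner sum lies between
$\psi(r)^{2}/4$ and $4\psi(r)^{2}/3$.

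(iii) Assume (T2) and let $0<c<1$. There are arbitrarily large $r$ with
$r\leq c\,\psi(r)\log r$. Choose $k$ with $2^{k}\leq\psi(r)<2^{k+1}$. Then
$\sqrt{r}\leq r/\log r\leq2^{k+1}$, so $\log r\leq2(k+1)$ and
$r_{k}\leq r\leq4c(k+1)2^{k}$. This proves the first claim. If (T2) fails, then
$r_{k}\geq c\,2^{k}\log r_{k}$ for some $c>0$ and all large $k$. For large $k$
this gives first $r_{k}\geq2^{k}$, and then $r_{k}\geq(c\log2)k2^{k}$.
\end{proof}

\noindent The second lemma produces the measures in our counterexamples.

\begin{lemma}\label{density}
Let $\Phi$ be of either kind and $R>0$. Let $A_{k}$ be events and $z_{k}>1$
numbers with $\sum_{k}(z_{k}+\Phi(z_{k}))\PP(A_{k})<\infty$. For all large
$k_{0}$ and every $k_{1}\in\{k_{0},k_{0}+1,\dots,\infty\}$ there is $\Q\in\QR$
such that
\[
\Q(A_{k})\geq z_{k}\PP(A_{k})\quad\text{for all integers }k\in[k_{0},k_{1}].
\]
Its density is at least $1/2$, is measurable with respect to the $\sigma$-field
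generated by the $A_{k}$, and is bounded if $k_{1}<\infty$.
\end{lemma}

\begin{proof}
Take $k_{0}$ so large that the sum over $k\geq k_{0}$ is at most
$R\wedge\frac12$. Almost surely only finitely many $A_{k}$ occur, so
$Y=\max_{k_{0}\leq k\leq k_{1}}z_{k}\one_{A_{k}}$ is well defined. We have
$\PP(Y>0)\leq\E[Y]\leq\frac12$ and $\E[\Phi(Y);Y>1]\leq R$. Put
$Z=Y+c\one_{\{Y=0\}}$, where $c=(1-\E[Y])/\PP(Y=0)\in[\frac12,1]$.
\end{proof}

\section{Preliminaries}

\subsection{Spaces and hypotheses}

\noindent Let $\mathcal{S}^{2}$ be the space of adapted c\`adl\`ag processes in
$\R^{d}$ with $\|X\|_{\mathcal{S}^{2}}^{2}=\E[\sup_{t\leq T}|X(t)|^{2}]<\infty$.
The coefficients $b(t,x,\mu)$, $\sigma(t,x,\mu)$ and $\gamma(t,x,\mu,\zeta)$ are
defined for probability measures $\mu$. They may be random, so that a control
can be absorbed in them. They are jointly measurable, predictable in
$(t,\omega)$, and
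\[
\E\Big[\int_{0}^{T}\big(|b|^{2}+|\sigma|^{2}+\|\gamma\|_{L^{2}(\nu)}^{2}\big)
(t,0,\delta_{0})\,dt\Big]<\infty.
\]
Write $\tilde{b}=b(t,x,\mu)-b(t,x',\mu')$, and similarly $\tilde{\sigma}$ and
$\tilde{\gamma}$. We always assume that, for a constant $K$,
\begin{equation}
|\tilde{b}|+|\tilde{\sigma}|+\|\tilde{\gamma}\|_{L^{2}(\nu)}
\leq K\big(|x-x'|+\dd(\mu,\mu')\big). \label{lip}
\end{equation}
We distinguish three increasingly large classes of equations:
\begin{description}
\item[(H1)] $\gamma=0$;
\item[(H2)] $\sup_{\zeta}|\tilde{\gamma}(\zeta)|\leq K(|x-x'|+\dd(\mu,\mu'))$;
\item[(H3)] no assumption beyond \eqref{lip}.
\end{description}
We use without further comment the standard theory of Lipschitz SDEs with jumps,
their moment estimates, and the martingale representation theorem; see Kunita
\cite{K}.

\subsection{An iteration lemma}

\begin{lemma}\label{iter}
Let $2\leq j\leq n$, and let $0\leq v_{j}\leq v_{j+1}\leq\dots\leq v_{n}$ be
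functions on $[0,T]$ with $v_{n}(0)\leq\eps_{n}$. Let $h_{j},\dots,h_{n}>0$
satisfy $h_{j}+\dots+h_{n}\geq T$. Suppose that for $j\leq k\leq n$,
\begin{equation}
v_{k}(t)\leq(v_{k}(s)+\eps_{k})\exp(2^{k-2})\quad\text{whenever }
0\leq t-s\leq h_{k}. \label{step}
\end{equation}
Then $v_{j}\leq\eps_{j-1}$ on $[0,T]$.
\end{lemma}

\begin{proof}
If $v_{k}(s)\leq\eps_{k}$, then on $[s,s+h_{k}]\cap[0,T]$ we have
$v_{k}\leq2\eps_{k}\exp(2^{k-2})\leq\eps_{k-1}$, because $k\geq2$. On this
interval $v_{j}\leq\eps_{j-1}$. If $k>j$, then also $v_{k-1}\leq\eps_{k-1}$ at
its right end point. Start from $s=0$ and $k=n$, and repeat until $[0,T]$ is
covered.
\end{proof}

\section{The uniqueness problem under model uncertainty}

\noindent For $\Q\ll\PP$ and $x\in\R^{d}$ we look for $X\in\mathcal{S}^{2}$ such
that
\begin{equation}
\left\{
\begin{array}{rcl}
dX(t)&=&b(t,X(t),\mu(t))dt+\sigma(t,X(t),\mu(t))dB(t)\\[2pt]
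&&+\int_{\R_{0}}\gamma(t,X(t^{-}),\mu(t),\zeta)\tilde{N}(dt,d\zeta);
\quad t\in[0,T],\\[2pt]
\mu(t)&=&\LQ(X(t)),\qquad X(0)=x.
\end{array}\right. \label{sde}
\end{equation}
A solution has no fixed jump times under $\PP$, and hence none under $\Q$. So
$\mu$ is continuous for $\dd$.

\begin{theorem}[Existence]\label{exist}
Equation \eqref{sde} has a solution for every $\Q\ll\PP$ and every $x$.
\end{theorem}

\noindent The proof is a routine compactness argument, given in the Appendix.

Let $X$ and $X'$ be any solutions for $(x,\Q)$ and $(x',\Q')$, with flows $\mu$
and $\mu'$. We write
\[
D=X-X',\qquad \Delta(t)=\dd(\mu(t),\mu'(t)),\qquad \eta=|x-x'|+\E[|Z-Z'|].
\]
Constants $C,c>0$ in the proofs of sufficiency depend only on $K,T,R,\Phi$ and
the dimensions. By \eqref{lip} and Gronwall's lemma,
\begin{equation}
\E\Big[\sup_{s\leq t}|D(s)|^{2}\Big]\leq
C\Big(\eta^{2}+\int_{0}^{t}\Delta(s)^{2}ds\Big). \label{L2}
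\end{equation}
Since $\dd$ is dominated by the total variation distance, we also have
\begin{equation}
\Delta(t)\leq\E_{\Q}[|D(t)|\wedge1]+\eta. \label{Delta}
\end{equation}

\begin{definition}[Stability]
Equation \eqref{sde} is stable on $\QR$ if for every $\epsilon>0$ there is
$\eta_{0}>0$, depending only on $\epsilon,K,T,R,\Phi$ and the dimensions, such
that $\|X-X'\|_{\mathcal{S}^{2}}\leq\epsilon$ whenever $\Q\in\QR$, $\Q'\ll\PP$
and $\eta\leq\eta_{0}$.
\end{definition}

\noindent Taking $\eta=0$ shows that stability implies uniqueness for every
$\Q\in\QR$.

\begin{problem}
For each of (H1), (H2) and (H3), find the functions $\Phi$ for which every
equation of the class has a unique solution for all $\Q\in\QR$, and decide
whether it is then stable.
\end{problem}

\noindent Our affine counterexamples depend on the law through
\[
F(\mu)=\int_{\R}f\,d\mu=1-\pi^{-1/2}\langle\delta_{0},\mu
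\rangle_{\mathcal{M}_{0}},\qquad f(x)=1-e^{-x^{2}/4}.
\]
This function is affine and Lipschitz on $\mathcal{M}_{0}$. For a Borel function
$m:[0,T]\to[0,1]$, let $X^{m}$ solve the equation with $F(\mu(t))$ replaced by
$m(t)$, and put
\[
\Gamma m(t)=\E_{\Q}[f(X^{m}(t))].
\]
Fixed points of $\Gamma$ give solutions of \eqref{sde}. In each example
$X^{m}(t)$ is nonnegative, increases with $m$, and is continuous along
increasing sequences of functions $m$. The same is then true of $\Gamma$. If
$\um\leq\Gamma\um$, the iterates $\Gamma^{n}\um$ increase to a fixed point.
Hence
\begin{equation}
\um\leq\Gamma\um\quad\Longrightarrow\quad
\text{there is a fixed point }m\geq\um. \label{sub}
\end{equation}

\subsection{Diffusions and uniformly Lipschitz jumps}

\noindent In this subsection $\Phi=\Phi_{\psi}$.

\begin{theorem}[Sufficiency of (T1) and (T2)]\label{suff1}
Assume either (H1) and (T1), or (H2) and (T2). Then \eqref{sde} is stable on
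$\QR$ for every $R>0$.
\end{theorem}

\begin{proof}
Suppose that $\eta\leq\eps_{n}$. For $k\leq n$ put $v_{k}(t)=\|D(t)\|_{p_{k}}$.
These functions increase with $k$, and $v_{n}(0)\leq\eps_{n}$. By \eqref{Delta}
and Lemma \ref{transfer}(i),
\begin{equation}
\Delta(t)\leq(1+R)(v_{k}(t)+\eps_{k}). \label{Dv}
\end{equation}
The coefficients $\tilde{b},\tilde{\sigma},\tilde{\gamma}$ of $D$ are bounded by
$K(|D|+\Delta)\leq K(|D|+1)$, the last one in both $L^{2}(\nu)$ and
$L^{\infty}(\nu)$. So $\sup_{t}|D(t)|$ has moments of all orders, and the local
martingales in It\^o's formula for $|D|^{p}$ are martingales.

Let $p=p_{k}$ and $y(t)=\E[|D(t)|^{p}]+\eps_{k}^{p}$. By \eqref{Dv},
$\||D|+\Delta\|_{p}\leq2(2+R)y^{1/p}$. Under (H1), It\^o's formula and
H\"older's inequality give, for almost all $t$,
\[
y'\leq Cp^{2}\,\E[|D|^{p-2}(|D|+\Delta)^{2}]\leq Cp^{2}y.
\]
Under (H2) there is also a jump term. By Taylor's formula it is at most
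\[
\frac{p^{2}}{2}\,\E\Big[\int_{\R_{0}}(|D|+|\tilde{\gamma}|)^{p-2}
|\tilde{\gamma}|^{2}d\nu\Big]\leq
\frac{p^{2}}{2}(1+K)^{p}\,\E[(|D|+\Delta)^{p}]\leq C^{p}y.
\]
Integrating and taking $p$-th roots, we obtain for $s\leq t$
\[
v_{k}(t)\leq(v_{k}(s)+\eps_{k})e^{G_{k}(t-s)},\qquad
G_{k}=\begin{cases}Cp_{k}&\text{under (H1)},\\
C^{p_{k}}&\text{under (H2)}.\end{cases}
\]
Thus \eqref{step} holds with $h_{k}=2^{k-2}/G_{k}$, which does not depend on $n$
or $\Q$.

We claim that $\sum_{k}h_{k}=\infty$. In the first case
$h_{k}\geq c4^{k}/r_{k}$, because $2^{-k}r_{k}\geq r_{0}$, and Lemma
\ref{transfer}(ii) applies. In the second case $h_{k}\to\infty$ along a
subsequence, by Lemma \ref{transfer}(iii).

Given $j\geq2$, choose $n$ with $h_{j}+\dots+h_{n}\geq T$. If $\eta\leq\eps_{n}$,
Lemma \ref{iter} gives $v_{j}\leq\eps_{j-1}$ on $[0,T]$. By \eqref{Dv} and
\eqref{L2}, $\|D\|_{\mathcal{S}^{2}}\leq C\eps_{j-1}$. Since $j$ is arbitrary,
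the equation is stable.
\end{proof}

\noindent For the converse we use the scalar equation
\begin{equation}
dX(t)=F(\LQ(X(t)))\,dt+X(t^{-})\,dL(t),\qquad X(0)=x\geq0. \label{lin}
\end{equation}
It satisfies (H1) if $L=B_{1}$. It satisfies (H2) if
$L(t)=\kappa\tilde{N}([0,t]\times U)$, where $\kappa>0$ and
$\lambda:=\nu(U)\in(0,\infty)$.

\begin{theorem}[Necessity of (T1) and (T2)]\label{nec1}
Suppose that one of the following holds:
\begin{description}
\item[(i)] (T1) fails and $L=B_{1}$;
\item[(ii)] (T2) fails, $\nu\neq0$, and $L(t)=\kappa\tilde{N}([0,t]\times U)$
with $\kappa$ large enough, depending on $\psi$.
\end{description}
Then for every $R>0$ there is $\Q\sim\PP$ in $\QR$ for which \eqref{lin} with
$x=0$ has a nonzero solution, in addition to $X=0$.
\end{theorem}

\noindent The idea is that on a rare event the noise amplifies a very small mean
field to a state of order one. If $\Q$ gives this event enough weight, the
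result is a larger mean field, which is amplified in turn on a less rare event.
When the test fails, infinitely many such steps fit into a finite time.\medskip

\begin{proof}
Let $\cE(t)>0$ be the stochastic exponential of $L$ and put
$\cE(s,t)=\cE(t)/\cE(s)$. Then
\begin{equation}
X^{m}(t)=x\,\cE(t)+\int_{0}^{t}\cE(s,t)m(s)ds. \label{Xm}
\end{equation}

\emph{Step 1.} There are $h_{k}>0$ with $\sum_{k}h_{k}<\infty$ and
\begin{equation}
\PP\big(\log\cE(h_{k})\geq2^{k+3}\big)\geq e^{-r_{k}}\quad
\text{for all large }k. \label{burst}
\end{equation}
In case (i) take $h_{k}=4^{k+4}/r_{k}$, which is summable by Lemma
\ref{transfer}(ii). Since $\log\cE(h)=B_{1}(h)-h/2$, for large $k$ the event
contains $\{B_{1}(h_{k})\geq2^{k+4}\}=\{B_{1}(h_{k})\geq\sqrt{r_{k}h_{k}}\}$. A
standard normal variable exceeds $\sqrt{r}$ with probability at least $e^{-r}$
when $r$ is large, so \eqref{burst} follows.

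In case (ii) take $h_{k}=2^{-k}$ and $n_{k}=\lceil2^{k+4}/\log(1+\kappa)\rceil$.
Here $\log\cE(h)=N([0,h]\times U)\log(1+\kappa)-\kappa\lambda h$, so for large
$k$ the event contains $\{N([0,h_{k}]\times U)=n_{k}\}$. Its probability is
therefore at least
\[
e^{-\lambda h_{k}}\Big(\frac{\lambda h_{k}}{n_{k}}\Big)^{n_{k}}
=\exp\Big(-(1+o(1))\frac{32\log2}{\log(1+\kappa)}\,k2^{k}\Big).
\]
With $a$ as in Lemma \ref{transfer}(iii), this gives \eqref{burst} as soon as
$a\log(1+\kappa)>32\log2$.

\emph{Step 2.} We construct $\Q$. Put $t_{k}=\sum_{i\geq k}(h_{i}+2^{-i-1})$ and
$I_{k}=[t_{k},t_{k}+2^{-k}]$. For large $k$ these are disjoint subintervals of
$[0,T]$, and $I_{k+1}$ ends at $t_{k}-h_{k}$. Let $A_{k}'$ be the intersection
of the three events
\begin{equation}
\Big\{\inf_{s\leq t_{k}-h_{k}}\cE(s,t_{k}-h_{k})\geq\tfrac12\Big\},\quad
\Big\{\cE(t_{k}-h_{k},t_{k})\geq\frac{1}{\eps_{k+3}}\Big\},\quad
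\Big\{\inf_{t\in I_{k}}\cE(t_{k},t)\geq\tfrac12\Big\}. \label{three}
\end{equation}
They are independent. The first and the third concern intervals whose lengths
tend to zero, so their probabilities tend to one. By \eqref{burst},
$\PP(A_{k}')\geq\frac12e^{-r_{k}}$ for large $k$. On $A_{k}'$ we have
\begin{equation}
\cE(s,t)\geq\frac{1}{4\eps_{k+3}}\quad\text{for all }s\leq t_{k}-h_{k}
\text{ and }t\in I_{k}. \label{amp}
\end{equation}
Since $\PP$ is atomless, there is $A_{k}\subset A_{k}'$ with
$\PP(A_{k})=\eps_{k+1}e^{-r_{k}}$. For $z_{k}=e^{r_{k}}$ we get
$z_{k}\PP(A_{k})=\eps_{k+1}$ and $\Phi(z_{k})\PP(A_{k})=\eps_{k}$. Lemma
\ref{density}, with $k_{0}$ large and $k_{1}=\infty$, gives $\Q\sim\PP$ in $\QR$
such that $\Q(A_{k})\geq\eps_{k+1}$ for all $k\geq k_{0}$.

\emph{Step 3.} Let $\um=f(1)\sum_{k\geq k_{0}}\eps_{k+1}\one_{I_{k}}$. For
$t\in I_{k}$, keep only the integral over $I_{k+1}$ in \eqref{Xm}. By
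\eqref{amp}, on $A_{k}$,
\[
X^{\um}(t)\geq2^{-k-1}f(1)\frac{\eps_{k+2}}{4\eps_{k+3}}
=2^{-k-3}f(1)\exp(2^{k+2})\geq1,
\]
provided that $k_{0}$ is large. Hence
$\Gamma\um(t)\geq f(1)\Q(A_{k})\geq\um(t)$. Outside the intervals $I_{k}$ we
have $\um=0$. By \eqref{sub} there is a fixed point $m\geq\um$, and the solution
$X^{m}$ satisfies $X^{m}(T)>0$ almost surely.
\end{proof}

\noindent The volatility in \eqref{lin} vanishes at the origin. The next result
shows that this is not the cause of the non-uniqueness.

\begin{theorem}[Necessity of (T1) with elliptic noise]
Suppose that $d'\geq2$ and that (T1) fails. For every $R>0$ there is $\Q\sim\PP$
in $\QR$ for which
\[
dX(t)=\E_{\Q}[\tanh X(t)]\,dt+X(t)dB_{1}(t)+dB_{2}(t),\qquad X(0)=0,
\]
has at least two solutions.
\end{theorem}

\begin{proof}
Let $L=B_{1}$ and $\Xi(t)=\cE(t)\int_{0}^{t}\cE(s)^{-1}dB_{2}(s)$. With the
drift replaced by $m$, the solution is $\Xi+X^{m}$, where $X^{m}$ is given by
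\eqref{Xm} with $x=0$. Let $\mathcal{G}$ be the atomless $\sigma$-field
generated by the processes $B_{1}$ and $|\Xi|$. The pairs $(B_{1},\Xi)$ and
$(B_{1},-\Xi)$ have the same law. So if $Z$ is $\mathcal{G}$-measurable, the
fixed point map is
\[
\Gamma m(t)=\E_{\Q}[\varphi(|\Xi(t)|,X^{m}(t))],\qquad
\varphi(a,y)=\tfrac12\big(\tanh(y+a)+\tanh(y-a)\big).
\]
Here $\varphi(a,0)=0$ and $\varphi$ increases in $y$, so $\Gamma0=0$ and
\eqref{sub} holds. Also $\varphi(a,1)\geq\frac12\tanh1\geq f(1)$ for
$0\leq a\leq1$. Steps 2 and 3 above therefore apply, with $A_{k}\in\mathcal{G}$
chosen inside $A_{k}''=A_{k}'\cap\{\sup_{I_{k}}|\Xi|\leq1\}$, once we arrange
that $\PP(A_{k}'')\geq e^{-r_{k}}$ for large $k$.

Take $h_{k}=3\cdot4^{k+4}/r_{k}$. As in Step 1, the intersection $H_{k}$ of the
first two events in \eqref{three} then has probability at least
$\frac12e^{-r_{k}/3}$. Given $B_{1}$, the variable $\Xi(t_{k})$ is centred
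Gaussian with variance $s_{k}^{2}=\int_{0}^{t_{k}}\cE(s,t_{k})^{2}ds$. For large
$k$ we have $\E[s_{k}^{2}]\leq1$, so
$\PP(s_{k}>e^{r_{k}/3})\leq e^{-2r_{k}/3}$. Hence, for an absolute constant
$c>0$,
\[
\PP\big(H_{k}\cap\{|\Xi(t_{k})|\leq\tfrac12\}\big)\geq
c\,e^{-r_{k}/3}\big(\tfrac12e^{-r_{k}/3}-e^{-2r_{k}/3}\big).
\]
On this event, the conditional probability given $\mathcal{F}_{t_{k}}$ that the
third event in \eqref{three} occurs and $\sup_{I_{k}}|\Xi|\leq1$ tends to one
uniformly, by Doob's inequality. So $\PP(A_{k}'')\geq e^{-r_{k}}$ for large $k$.
\end{proof}

\subsection{Square integrable jumps}

\noindent In this subsection $\Phi=\Phi^{w}$. Under (H3) the difference $D$ need
not have moments of order greater than two, so the proof of Theorem \ref{suff1}
is not available. We use instead the fact that the density martingale cannot
spend the same variance in two disjoint time intervals.

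\begin{theorem}[Sufficiency of (T3)]\label{suff2}
Assume (H3) and (T3). Then \eqref{sde} is stable on $\QR$ for every $R>0$.
\end{theorem}

\begin{proof}
\emph{Step 1.} We decompose the density. Let
$a_{k}=\eps_{k}^{-2}=\exp(2^{k+1})$ and $w_{k}=w(2^{k+1})$. Since $w$ grows at
most polynomially, $z\leq Cz^{-1/2}\Phi(z)$ for $z>1$, and so
\begin{equation}
\Q(Z>a_{k})\leq C\eps_{k}. \label{tail}
\end{equation}
Put $Z_{0}=Z\one_{\{Z\leq a_{0}\}}$ and $Z_{i}=Z\one_{\{a_{i-1}<Z\leq a_{i}\}}$
for $i\geq1$. The numbers $c_{i}=\|Z_{i}\|_{2}/w_{i}$ satisfy
$\sum_{i}c_{i}^{2}\leq1+R$. Write
\[
Z_{i}=\E[Z_{i}]+\int_{0}^{T}\phi_{i}(t)dB(t)
+\int_{0}^{T}\!\!\int_{\R_{0}}\chi_{i}(t,\zeta)\tilde{N}(dt,d\zeta),
\]
and define
\[
\alpha_{k}(t)=1+\sum_{i\leq k}\E\big[|\phi_{i}(t)|^{2}
+\|\chi_{i}(t,\cdot)\|_{L^{2}(\nu)}^{2}\big]^{1/2},\qquad
G_{k}=\|\alpha_{k}\|_{L^{2}(0,T)}.
\]
By the It\^o isometry, $G_{k}\leq\sqrt{T}+\sum_{i\leq k}w_{i}c_{i}$. Since
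$w(r)/r$ is nondecreasing, $w_{i}\leq2^{i-k}w_{k}$ for $i\leq k$, and
$w_{k}\geq2^{k}$. Thus
$G_{k}/w_{k}\leq2^{-k}\sqrt{T}+\sum_{i\leq k}2^{i-k}c_{i}$. Young's convolution
inequality gives
\begin{equation}
\sum_{k}(G_{k}/w_{k})^{2}\leq C. \label{young}
\end{equation}

\emph{Step 2.} Suppose that $\eta\leq\eps_{n}$, and put
$\rho(t)=\eps_{n}+\sup_{s\leq t}\Delta(s)$. This function is deterministic,
positive, continuous and nondecreasing. We claim that for $k\leq n$,
\begin{equation}
\rho(t)\leq C(\eps_{k}+v_{k}(t)),\qquad\text{where }
v_{k}(t)=\int_{0}^{t}\alpha_{k}(s)\rho(s)ds. \label{rho}
\end{equation}
Let $H(x,r)=(|x|^{2}+r^{2}/4)^{1/2}$ for $r>0$. Then
$0\leq\partial_{r}H\leq\frac12$ and $|\nabla_{x}H|\leq1$. By convexity of $H$
and concavity of the square root,
\[
0\leq H(x+h,r)-H(x,r)-\nabla_{x}H(x,r)\cdot h\leq\frac{|h|^{2}}{2H(x,r)}.
\]
Put $V=H(D,\rho)$. Then $|D|+\Delta\leq3V$, and $\|V(t)\|_{2}\leq C\rho(t)$ by
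\eqref{L2}. By It\^o's formula and \eqref{lip}, $V=V(0)+\Lambda+M$. Here
$\Lambda$ is continuous, has integrable variation, and satisfies
$d\Lambda\leq\frac12d\rho+CVdt$. The process $M$ is a square integrable
martingale whose integrands with respect to $B$ and $\tilde{N}$ have Euclidean
and $L^{2}(\nu)$ norm at most $CV$.

The martingale $Y(t)=\E[Z_{0}+\dots+Z_{k}\,|\,\mathcal{F}_{t}]$ is bounded and
nonnegative, with mean at most one. We have
$\E[Y(t)\Lambda(t)]=\E[\int_{0}^{t}Yd\Lambda]$. The It\^o isometry and the
Cauchy--Schwarz inequality give
\[
\E[Y(t)M(t)]\leq C\int_{0}^{t}\alpha_{k}(s)\|V(s)\|_{2}\,ds\leq Cv_{k}(t).
\]
Since $V(0)\leq\eps_{k}+\frac12\rho(0)$, the function $y(t)=\E[Y(t)V(t)]$
satisfies
\[
y(t)\leq\eps_{k}+\tfrac12\rho(t)+C\int_{0}^{t}y(s)ds+Cv_{k}(t).
\]
Apply Gronwall's lemma to $y-\frac12\rho$, using
$\int_{0}^{t}\rho\,ds\leq v_{k}(t)$. This gives
$y\leq\frac12\rho+C(\eps_{k}+v_{k})$. By \eqref{Delta} and \eqref{tail},
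\[
\Delta(t)\leq y(t)+C\eps_{k}\leq\tfrac12\rho(t)+C(\eps_{k}+v_{k}(t)).
\]
The right-hand side is nondecreasing in $t$, so with a larger $C$ it also bounds
$\rho(t)$. Subtracting $\frac12\rho(t)$ proves \eqref{rho}.

\emph{Step 3.} By \eqref{rho}, $v_{k}'\leq C\alpha_{k}(\eps_{k}+v_{k})$ almost
everywhere. Hence for $s\leq t$,
\[
v_{k}(t)\leq(v_{k}(s)+\eps_{k})\exp\big(CG_{k}\sqrt{t-s}\big).
\]
Thus \eqref{step} holds with $h_{k}=c\,4^{k}/G_{k}^{2}$. Moreover $v_{k}$
increases with $k$, and $v_{n}(0)=0$. By the Cauchy--Schwarz inequality and
\eqref{young},
\[
\Big(\sum_{k=j}^{n}\frac{2^{k}}{w_{k}}\Big)^{2}\leq
\sum_{k=j}^{n}\frac{4^{k}}{G_{k}^{2}}\ \sum_{k=j}^{n}\frac{G_{k}^{2}}{w_{k}^{2}}
\leq C\sum_{k=j}^{n}h_{k}.
\]
The series $\sum_{k}2^{k}/w_{k}$ diverges, by (T3) and Cauchy condensation. So,
given $j\geq2$, we can choose $n$ independently of $\Q$ such that
$h_{j}+\dots+h_{n}\geq T$. If $\eta\leq\eps_{n}$, then Lemma \ref{iter},
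\eqref{rho} and \eqref{L2} give $\|D\|_{\mathcal{S}^{2}}\leq C\eps_{j-1}$.
\end{proof}

\begin{theorem}[Necessity of (T3)]\label{nec2}
Suppose that (T3) fails and that $\nu$ is nonzero and atomless. There is a
deterministic function $\beta(t,\zeta)\geq0$, with $\int\beta\,d\nu\leq1$ and
$\int\beta^{2}d\nu\leq1$ for all $t$, that has the following property. For every
$R>0$ there is $\Q\sim\PP$ in $\QR$ for which
\begin{equation}
dX(t)=F(\LQ(X(t)))\int_{\R_{0}}\beta(t,\zeta)N(dt,d\zeta),\qquad X(0)=x,
\label{jump}
\end{equation}
with $x=0$ has a nonzero solution, in addition to $X=0$.
\end{theorem}

\noindent Equation \eqref{jump} is of the form \eqref{sde}, with
$b=F(\mu)\int\beta\,d\nu$, $\sigma=0$ and $\gamma=F(\mu)\beta$, and it satisfies
\eqref{lip}.\medskip

\begin{proof}
Put $t_{k}=\sum_{i\geq k}1/w(i)<\infty$, $I_{k}=(t_{k+1},t_{k}]$ and
$\beta_{k}=e^{k+1}/f(1)$. For all large $k$ we have $t_{k}\leq T$, and there is
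a set $U_{k}$ with $\nu(U_{k})=\beta_{k}^{-2}$. Let
$\beta=\sum_{k}\beta_{k}\one_{I_{k}\times U_{k}}$, summed over these $k$. The
two bounds on $\beta$ hold.

Let $A_{k}=\{N(I_{k}\times U_{k})\geq1\}$. Then
$\frac12\leq w(k)\beta_{k}^{2}\,\PP(A_{k})\leq1$. So $z_{k}=e^{-k}/\PP(A_{k})$
satisfies $e^{k}\leq z_{k}\leq Ce^{k}w(k)$, with $C$ independent of $k$.
Therefore
\[
\Phi(z_{k})\PP(A_{k})=\frac{e^{-k}z_{k}}{w(\log z_{k})^{2}}\leq\frac{C}{w(k)},
\]
which is summable. Lemma \ref{density} gives $\Q\sim\PP$ in $\QR$ with
$\Q(A_{k})\geq e^{-k}$ for all $k\geq k_{0}$.

Let $\um=\sum_{k\geq k_{0}}\beta_{k}^{-1}\one_{I_{k}}$. Then $X^{\um}$ counts
the points of $N$ in the sets $I_{k}\times U_{k}$, $k\geq k_{0}$. For
$t\in I_{k}$ we thus have $X^{\um}(t)\geq1$ on $A_{k+1}$, and
$\Gamma\um(t)\geq f(1)e^{-k-1}=\um(t)$. By \eqref{sub} there is a fixed point
$m\geq\um$, and $X^{m}(T)\geq1$ on $A_{k_{0}}$.
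\end{proof}

\begin{example}[Borderline cases]\rm
Let $\nu$ be nonzero and atomless. By the theorems above and the inclusions
between the classes, the following conditions guarantee uniqueness as shown. The
formulas for $\psi$ are meant for large $r$.
\begin{center}
\begin{tabular}{l|ccc}
condition on $Z$ & (H1) & (H2) & (H3)\\ \hline
finite relative entropy & no & no & no\\
$\psi(r)=\sqrt{r}/(\log r)^{a}$, $a\geq0$ & iff $a\leq\frac12$ & no & no\\
$\psi(r)=r/(\log r)^{a}$, $a>0$ & yes & iff $a<1$ & no\\
$Z\in L^{q}$, $q>1$ & yes & yes & iff $q\geq2$\\
$Z/(1\vee\log^{+}Z)^{a}\in L^{2}$, $a\geq0$ & yes & yes & iff $a\leq1$
\end{tabular}
\end{center}
\end{example}

\section{Continuity of the worst-case value}

\noindent One might try to avoid non-uniqueness by admitting only the set
$\mathcal{Q}_{\Phi}^{b}(R)$ of measures in $\QR$ that have a bounded density.
Each of them gives a unique solution, by Theorem \ref{suff2}. We show that the
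same thresholds then reappear in the value function.

Let $\mathcal{A}$ be a nonempty set of controls. For each $u\in\mathcal{A}$ let
$b^{u},\sigma^{u},\gamma^{u}$ be coefficients as in Section 3, with a common
constant $K$, and let $(X,\mu)$ be the corresponding solution of \eqref{sde}.
Consider
\[
J(x,u,\Q)=\E_{\Q}\Big[g(X(T),\mu(T))+\int_{0}^{T}\ell^{u}(t,X(t),\mu(t))dt\Big],
\qquad
\mathcal{V}(x)=\sup_{u\in\mathcal{A}}\ \inf_{\Q\in\mathcal{Q}_{\Phi}^{b}(R)}
J(x,u,\Q).
\]
The rewards $g$ and $\ell^{u}$ are measurable, bounded and Lipschitz in
$(x,\mu)$, uniformly in $t$ and $u$.

\begin{theorem}
Let $i\in\{1,2,3\}$ and $R>0$. Let $\Phi=\Phi_{\psi}$ if $i\leq2$, and
$\Phi=\Phi^{w}$ if $i=3$.
\begin{description}
\item[(a)] If (T$i$) holds and the coefficients satisfy (H$i$) for every $u$,
then $\mathcal{V}$ is uniformly continuous.

\item[(b)] Suppose that (T$i$) fails, that $\nu\neq0$ if $i\geq2$, and that
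$\nu$ is atomless if $i=3$. Take the corresponding uncontrolled equation of
Theorem \ref{nec1} or Theorem \ref{nec2}, with $\ell=0$ and $g(x,\mu)=-f(x)$.
Then
\[
\mathcal{V}(0)=0\qquad\text{and}\qquad\sup_{x>0}\mathcal{V}(x)<0.
\]
\end{description}
\end{theorem}

\begin{proof}
(a) Compare the solutions started from $x$ and $x'$ for the same $u$ and $\Q$.
For every $a>0$,
\[
|J(x,u,\Q)-J(x',u,\Q)|\leq C\sup_{t}\E_{\Q}[|D(t)|\wedge1]
\leq C\big(a\|D\|_{\mathcal{S}^{2}}+\Q(Z>a)\big),
\]
where $C$ depends only on $T$ and the rewards. By uniform integrability,
$\Q(Z>a)\to0$ as $a\to\infty$, uniformly in $\Q$. By Theorems \ref{suff1} and
\ref{suff2}, $\|D\|_{\mathcal{S}^{2}}\to0$ as $|x-x'|\to0$, uniformly in $u$ and
$\Q$. This proves (a).

(b) For $x=0$ and a bounded density, the only solution is $X=0$. Hence
$\mathcal{V}(0)=0$. Now let $x>0$. Keep the events $A_{k}$ and the index $k_{0}$
of the corresponding counterexample; they do not depend on $x$. Apply Lemma
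\ref{density} with a finite $k_{1}$, so that $\Q\in\mathcal{Q}_{\Phi}^{b}(R)$,
and restrict the sum defining $\um$ to $k_{0}\leq k\leq k_{1}$. On $I_{k}$ with
$k<k_{1}$, the inequality $\um\leq\Gamma\um$ holds as before. It remains to
check it on $I_{k_{1}}$.

For \eqref{lin}, choose $k_{1}$ with $4\eps_{k_{1}+3}\leq x$. By \eqref{amp},
$X^{\um}(t)\geq x\,\cE(t)\geq1$ on $A_{k_{1}}$ for $t\in I_{k_{1}}$, which gives
the inequality. By \eqref{sub} the unique solution is $X^{m}$ with $m\geq\um$.
Since $Z\geq\frac12$,
\[
-\mathcal{V}(x)\geq\E_{\Q}[f(X(T))]\geq\frac12\,
\E\Big[f\Big(f(1)\eps_{k_{0}+1}\int_{I_{k_{0}}}\cE(s,T)ds\Big)\Big]>0.
\]

For \eqref{jump}, choose $k_{1}$ with $\beta_{k_{1}}^{-1}\leq f(x)$. Since
$X^{\um}\geq x$, the inequality again holds on $I_{k_{1}}$. The unique solution
then satisfies $X(T)\geq1$ on $A_{k_{0}}$, so
$-\mathcal{V}(x)\geq f(1)e^{-k_{0}}$.

In both cases the lower bound does not depend on $x$.
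\end{proof}

\noindent Read \eqref{lin}, with $L=B_{1}$, as a liability that grows at the
rate of the average distress $\E_{\Q}[f(X(t))]$ of the population. Admit all
bounded densities with relative entropy at most $R$. By part (b) and Example
\ref{ex}, the worst-case expected distress at time $T$ is zero when there is no
initial liability, and is bounded away from zero over all positive initial
liabilities. This is so for every $R>0$.

\section{Appendix}

\noindent We prove Theorem \ref{exist}. Put
$\varpi(s)=\inf_{a>0}\{as+\E[(Z-a)^{+}]\}$. Then $\varpi(s)\to0$ as $s\to0$, and
$\E_{\Q}[\xi]\leq\varpi(\|\xi\|_{2})$ for every random variable $\xi$ with
values in $[0,1]$.

For a continuous flow $\mu$ of probability measures, let $X^{\mu}$ solve the SDE
in \eqref{sde} with $\mu$ frozen. Since $\dd\leq1$, there are a constant $C$ and
a function $\vartheta\in L^{1}(0,T)$, both independent of $\mu$, such that
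\[
\|X^{\mu}\|_{\mathcal{S}^{2}}\leq C,\qquad
\E[|X^{\mu}(t)-X^{\mu}(s)|^{2}]\leq\int_{s}^{t}\vartheta(r)dr.
\]
Let $\mathcal{K}$ be the set of flows such that, for all $s\leq t$ and $a>0$,
\[
\dd(\mu(t),\mu(s))\leq\varpi\Big(\Big(\int_{s}^{t}\vartheta(r)dr\Big)^{1/2}\Big),
\qquad\mu(t)(\{y:|y|>a\})\leq\varpi(C/a).
\]
The distance $\dd$ metrizes weak convergence, and by Kantorovich--Rubinstein
duality it is induced by a norm on signed measures. So $\mathcal{K}$, with the
distance $\sup_{t}\dd(\mu(t),\mu'(t))$, is a nonempty convex subset of a normed
space. It is compact by the theorems of Prokhorov and Arzel\`a--Ascoli.

The map $\mu\mapsto\LQ(X^{\mu}(\cdot))$ sends $\mathcal{K}$ into itself. It is
continuous, because the estimate \eqref{L2} for frozen flows gives
\[
\dd\big(\LQ(X^{\mu}(t)),\LQ(X^{\mu'}(t))\big)\leq
\varpi\Big(C\sup_{s}\dd(\mu(s),\mu'(s))\Big).
\]
By Schauder's theorem it has a fixed point $\mu$, and $X^{\mu}$ solves
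\eqref{sde}.\hfill$\square$

\end{document}
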